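\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{example}[theorem]{Example}

\newcommand{\D}{\partial}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\calX}{\mathcal{X}}
\newcommand{\calP}{\mathcal{P}}
\newcommand{\calN}{\mathcal{N}}
\newcommand{\calU}{\mathcal{U}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\ord}{ord}
\DeclareMathOperator{\lc}{lc}
\DeclareMathOperator{\sym}{sym}
\DeclareMathOperator{\Ext}{Ext}
\DeclareMathOperator{\Wr}{Wr}

\title{Apparent Singularities and the Variety of Differential Polynomials with a Common Right Divisor}
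\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The approximate Greatest Common Right Divisor (GCRD) problem asks for the nearest point on a variety: the pairs of differential polynomials, of orders $M,N$ and coefficient degree at most $d$, whose GCRD has order at least $D$. We study this variety for $1\le D<\min\{M,N\}$. For commutative polynomials, the pairs whose GCD has order exactly $D$ form $d+1$ irreducible components. The differential case is very different.

For a primitive GCRD of order $D$, let $s$ be the degree of the non-removable part of its leading coefficient, and let $s+n$ be its coefficient degree. We prove that the values which occur are exactly $0\le s\le d$ and $0\le n\le (M+N-2D)(d-s)$. Each occurs on an irreducible component whose dimension is $n$ less than that of its commutative counterpart. For $s=0$ there is a separate component for every partition of $n$ into at most $D$ parts. Hence the subresultant bound $(M+N-2D)d$ on the degree of the GCRD is attained, and the number of components can be exponential in the order.

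Each of these components contains the nearest pair for an open set of real inputs. If $n\ge1$, restricting the search to polynomial co-factors loses an unbounded factor in the distance. We do not determine whether further components exist.
\end{abstract}

\section{Introduction}

The Euclidean algorithm for differential polynomials is due to \citet{Ore33}. The size of the GCRD was bounded by \citet{Gri90}, and the subresultant theory of \citet{Li98} expresses its coefficients through determinants. For inputs of orders $M,N$ and coefficient degree $d$, it follows that a GCRD of order $D<\min\{M,N\}$ has coefficient degree at most $(M+N-2D)d$. \citet{Jar13} improved this bound by identifying a factor of the subresultants which comes from non-removable singularities. Precise degree bounds for least common left multiples and other closure operations are given by \citet{BCLS12} and \citet{Gai26}. The sharpness of the GCRD bounds cannot be tested on generic inputs, since those are co-prime, and we know of no earlier result which settles it. In the main example of \citet[Table~2]{Jar13}, a pair of recurrence operators, the improved bound is met by every remainder except the GCRD.

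\citet{GHK17} introduced the optimization form of the approximate GCRD problem. Given a pair with real coefficients, they seek the nearest pair, \emph{within the same degree bounds}, which has a GCRD of positive order. They note that the co-factors may have rational function coefficients. They clear the denominators and refine an initial guess by Newton iteration, with the degrees of the GCRD and co-factors held fixed.

This paper asks what the set being searched looks like. In particular, are pairs with rational co-factors degenerate members of families with polynomial co-factors, or can they be nearest for an open set of inputs? We show that they form whole irreducible components, one for each admissible number of apparent singularities and often many more. As a consequence the bounds of Li and Jaroschek are attained for all values of the parameters.

Several of our ingredients are well established. The exchange of order for degree by removing apparent singularities is analysed by \citet{Tsa00} and \citet{CJKS13}. The left ideals which arise are classified by Calogero--Moser spaces \citep{BW02}, and \citet{BG26} compute the index of such an ideal from the local data of an operator. That theory is not used in our proofs, but it suggested the parameter count in Proposition~\ref{prop:general}. Polynomial solutions of a \emph{single} operator are the subject of Heine--Stieltjes theory \citep{Sha11}. Spaces of solutions of the form $p(t)e^{\lambda t}$ are studied in the Gaudin model \citep{MTV08}, where separating the exponents, as we do in Lemma~\ref{lem:seed}, is a standard device. Our task is to make \emph{two} operators of prescribed size share such solutions. We do so by a perturbation which undoes one step of the Euclidean algorithm.

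The rest of this section fixes notation and states the main theorem. Section~\ref{sec:linalg} draws a degree bound and a smoothness criterion from the differential Sylvester matrix. Section~\ref{sec:construct} constructs the components. Section~\ref{sec:approx} applies the results to the approximate GCRD problem and gives examples.

\subsection{Preliminaries}

Let $A=\CC[t][\D;']$ and $B=\CC(t)[\D;']$, where $\D t=t\D+1$. For a non-zero $f=\sum f_i\D^i\in B$, we write $\ord f$ for its degree in $\D$ and $\lc f$ for its leading coefficient in $\D$. We put $\deg f=\max_i\deg f_i$, where the degree of a rational function is that of its numerator minus that of its denominator. The \emph{symbol} of $f$ is $\sym f=\sum c_i\xi^i\in\CC[\xi]$, where $c_i$ is the coefficient of $t^{\deg f}$ in the expansion of $f_i$ at infinity. On products, $\ord$ and $\deg$ are additive, while $\lc$ and $\sym$ are multiplicative.

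Let $V_{r,m}\subset A$ be the space of operators of order at most $r$ and degree at most $m$, and let $\calP_m$ be the space of polynomials of degree at most $m$. These spaces are zero if an index is negative. GCRDs are taken in $B$ and scaled to be \emph{primitive}, that is, to have co-prime polynomial coefficients.

Throughout the paper
\[
1\le D<\min\{M,N\},\qquad d\ge0,\qquad \kappa=M+N-2D\ge2 .
\]

\begin{definition}
$\calX_D$ is the set of $(f,g)\in V_{M,d}\times V_{N,d}$ such that $\ord f=M$, $\ord g=N$, and the GCRD of $f$ and $g$ has order at least $D$.
\end{definition}

\begin{definition}
For a primitive $h\in A$, let $J(h)=Bh\cap A$. Let $w_h$ be the monic GCD of the leading coefficients of the non-zero elements of $J(h)$. The \emph{type} of $h$ is $(s,n)$, where $s=\deg w_h$ and $n=\deg h-s$.
\end{definition}

The polynomial $w_h$ divides $\lc h$, so $n\ge0$. The roots of $\lc h$ which are not roots of $w_h$ are the apparent singularities of $h$.

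Suppose for a moment that $t$ and $\D$ commute. By Gauss's lemma, a pair whose GCD has order $D$ is $(uh,vh)$ with $h\in V_{D,s}$, $u\in V_{M-D,d-s}$ and $v\in V_{N-D,d-s}$, for some $0\le s\le d$. These pairs form $d+1$ irreducible components, of dimensions
\[
\delta(s)=(D+1)(s+1)-1+(\kappa+2)(d-s+1),
\]
and $n$ is always zero.

\medskip\noindent
\textbf{Main Problem.} Which types occur for the GCRDs of order $D$ of pairs in $\calX_D$? Which of them persist on an open subset of $\calX_D$, and what is the dimension of $\calX_D$ there?
\medskip

Below, ``near'' refers to the Euclidean topology, dimensions are complex, and $\pi_D(n)$ is the number of partitions of $n$ into at most $D$ parts.

\begin{theorem}\label{thm:main}
Let $1\le D<\min\{M,N\}$ and $d\ge0$.
\begin{enumerate}
\item[(i)] If a pair in $\calX_D$ has a GCRD of order $D$ and type $(s,n)$, then
\begin{equation}\label{eq:range}
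0\le s\le d,\qquad 0\le n\le\kappa(d-s).
\end{equation}
\item[(ii)] For every $(s,n)$ satisfying \eqref{eq:range} there is a real pair $P\in\calX_D$ at which $\calX_D$ is smooth of dimension $\delta(s)-n$, and which has the following property. Every $(f,g)\in\calX_D$ near $P$ has a GCRD $h$ of order $D$ and type $(s,n)$, with
\begin{equation}\label{eq:lc}
\deg\lc h=s+n,\qquad \deg\gcd(\lc h,\lc g)=s .
\end{equation}
\item[(iii)] Let $s=0$, and let $n_1\ge\dots\ge n_D\ge0$ be integers with sum $n\le\kappa d$. Then $P$ can be chosen so that every pair in $\calX_D$ near $P$ has common solutions $p_ie^{\lambda_it}$, $1\le i\le D$, with distinct $\lambda_i$ and polynomials $p_i$ of degree $n_i$.
\item[(iv)] Different types in (ii), and different partitions in (iii), give different irreducible components of $\calX_D$. Thus the number of components is at least
\[
d+\kappa\binom d2+\sum_{n=0}^{\kappa d}\pi_D(n).
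\]
\end{enumerate}
\end{theorem}

Part (i) follows from \citet[Theorem~4]{Jar13}, and we include a short proof for completeness. Our contribution is parts (ii)--(iv).

\begin{corollary}
The largest degree of a GCRD of order $D$ of a pair in $\calX_D$ is exactly $(M+N-2D)d$. If $M=N=2D$ and $d=D$, then $\calX_D$ has at least $\binom{3D}{D}\ge3^D$ irreducible components.
\end{corollary}

\begin{proof}
In the range \eqref{eq:range}, the maximum of $s+n$ is $\kappa d$, attained at $s=0$. In the second statement $\kappa d=2D^2$, and $\binom{3D}{D}$ partitions fit in a $D\times2D$ box.
\end{proof}

\section{Degrees and Tangent Spaces via Linear Algebra}\label{sec:linalg}

For $(f,g)\in V_{M,d}\times V_{N,d}$, the rows of the differential Sylvester matrix $S(f,g)$ are the coefficient vectors of $\D^if$, $0\le i<N$, and of $\D^jg$, $0\le j<M$. We use the following standard facts \citep{Ore33,Li98}.

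\begin{fact}\label{fact:syl}
If $\ord f=M$ or $\ord g=N$, then the corank of $S(f,g)$ over $\CC(t)$ is the order of the GCRD. If both equalities hold and the GCRD has order $D$, then the solutions $(\sigma,\tau)\in B^2$ of $\sigma f+\tau g=0$ are the left multiples of one solution $(\sigma_0,\tau_0)$, with $\ord\sigma_0=N-D$ and $\ord\tau_0=M-D$.
\end{fact}

Hence $\calX_D$ is a quasi-affine variety, defined over $\RR$ by the vanishing of minors. The pairs whose GCRD has order exactly $D$ form an open subset of it.

\begin{proof}[Proof of Theorem~\ref{thm:main}(i)]
Let $h=\sum h_i\D^i$ be the GCRD of $(f,g)$. Since $w_h$ divides $\lc f$, we have $s\le d$.

The elements of $J(h)$ of order less than $D+\kappa$ form a free $\CC[t]$-module. It has a basis $L_0=h,L_1,\dots,L_{\kappa-1}$ with $\ord L_k=D+k$. The $\kappa$ operators $\D^if$, $i<N-D$, and $\D^jg$, $j<M-D$, lie in this module, and they are linearly independent by Fact~\ref{fact:syl}. So they are obtained from the basis by a non-singular polynomial matrix $C$.

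Fix $i\le D$ and take the minor of their coefficient matrix on the columns $\D^i,\D^{D+1},\dots,\D^{D+\kappa-1}$. This minor has degree at most $\kappa d$, and equals $\det C\cdot h_i\prod_{k\ge1}\lc L_k$. Each $\lc L_k$ is divisible by $w_h$. Therefore $\deg h_i\le\kappa d-(\kappa-1)s=s+\kappa(d-s)$.
\end{proof}

\subsection{A Criterion for Smoothness}

Let $P=(f,g)\in\calX_D$ have a GCRD $h$ of order $D$. Define
\[
T(P)=\{(\dot f,\dot g)\in V_{M,d}\times V_{N,d}\;:\;\sigma_0\dot f+\tau_0\dot g\in Bh\}.
\]

\begin{lemma}\label{lem:smooth}
Let $Y$ be a complex analytic set of dimension at least $k$ at a point $x$. Let $\phi:Y\to\calX_D$ be holomorphic and injective near $x$, with $\phi(x)=P$. If $\dim T(P)\le k$, then $\calX_D$ is smooth of dimension $k$ at $P$, and $\phi$ maps every neighbourhood of $x$ onto a neighbourhood of $P$.
\end{lemma}

\begin{proof}
The matrix $S(f,g)$ has rank $r=M+N-D$. If $(\dot f,\dot g)$ is in the Zariski tangent space of $\calX_D$ at $P$, then all minors of size $r+1$ have derivative zero in the direction $S(\dot f,\dot g)$. Bringing $S(f,g)$ to the form $\operatorname{diag}(I_r,0)$ over $\CC(t)$, we see that $S(\dot f,\dot g)$ maps the left nullspace of $S(f,g)$ into its row space. The nullspace contains $(\sigma_0,\tau_0)$, and the row space lies in $Bh$. So the Zariski tangent space is contained in $T(P)$.

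An injective holomorphic germ is finite, so the image of $\phi$ is an analytic germ of dimension at least $k$. Hence $k\le\dim_P\calX_D\le\dim T(P)\le k$, and $P$ is a smooth point. A smooth germ has no proper analytic subgerm of the same dimension, which gives the last claim.
\end{proof}

To bound $T(P)$ we use two observations. First, suppose that $Af+Ag=J(h)$. Then each $(\dot f,\dot g)\in T(P)$ gives a well-defined homomorphism of left $A$-modules
\begin{equation}\label{eq:hom}
J(h)\to A/J(h),\qquad \sigma f+\tau g\mapsto\sigma\dot f+\tau\dot g .
\end{equation}
Second, let $J$ be a left ideal of $A$ and $\calN$ a left $A$-module. A homomorphism $J\to\calN$ has the form $L\mapsto L\psi$, for some $\psi\in\calN$, exactly when its class in $\Ext^1_A(A/J,\calN)$ is zero. Since $\CC[t]e^{\lambda t}\cong A/A(\D-\lambda)$, we have
\begin{equation}\label{eq:ext}
\Ext^1_A(\CC[t]e^{\lambda t},\calN)\cong\calN/(\D-\lambda)\calN .
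\end{equation}

\section{Construction of the Components}\label{sec:construct}

We first treat $s=0$, where the common solutions are explicit. The case $s\ge1$ is then reached by multiplying on the right.

\subsection{Pairs with Prescribed Common Solutions}

Fix integers $n_1,\dots,n_D\ge0$ with sum $n\le\kappa d$. A \emph{frame} is a tuple $y=(y_1,\dots,y_D)$ with $y_i=p_ie^{\lambda_it}$, where the $\lambda_i$ are distinct and $p_i$ is monic of degree $n_i$. Operators act on tuples entry by entry. Put
\[
W=\bigoplus_{i=1}^D\calP_{n_i+d}\,e^{\lambda_it},\qquad \dim W=n+D(d+1).
\]
Then $Ly\in W$ whenever $L\in A$ has degree at most $d$, and $\D W\subseteq W$. For $\dot p\in\prod_i\calP_{n_i-1}$ we write $\dot y=(\dot p_ie^{\lambda_it})_i$.

Let $H_r(y)$ be the polynomial matrix with entries $e^{-\lambda_it}y_i^{(k)}$, for $1\le i\le D$ and $0\le k\le r$. Finally, set
\[
R=M+N-D-1=D+\kappa-1 .
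\]

\begin{lemma}\label{lem:seed}
There are a real frame $y$ and a real operator $L$ with $Ly=0$ such that:
\begin{enumerate}
\item[(a)] $L$ has order $D+1$, degree $d$ and constant leading coefficient, and each $\lambda_i$ is a simple root of $\sym L$;
\item[(b)] $(\dot L,\dot p)\mapsto\dot Ly+L\dot y$ maps $V_{D-1,d}\times\prod_i\calP_{n_i-1}$ onto $W$;
\item[(c)] $E\mapsto Ey$ maps $V_{R,d}$ onto $W$.
\end{enumerate}
\end{lemma}

\begin{proof}
Choose distinct real $t_1,\dots,t_d$ and let $U=\prod_j(t-t_j)$. Since $n\le\kappa d$, there are integers $m_{ij}\ge0$ with $\sum_jm_{ij}=n_i$ and $m_j:=\sum_im_{ij}\le\kappa$. For a real $\theta\ne0$ put $\lambda_i=i/\theta$, $\Lambda=\prod_i(\xi-\lambda_i)$ and $\Lambda_i=\Lambda/(\xi-\lambda_i)$. We look for $L$ in the form
\[
L=(U+\eta\D)\Lambda(\D)+\sum_{i=1}^DK_i\Lambda_i(\D),\qquad K_i\in\calP_{d-1}.
\]
The condition $Ly=0$ is the vanishing of
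\[
\Phi_i=\Lambda_i(\lambda_i)^{-1}e^{-\lambda_it}Ly_i\in\calP_{n_i+d-1},\qquad 1\le i\le D .
\]
This is a square system in the coefficients of the $K_i$ and the non-leading coefficients of the $p_i$.

\emph{Step 1: a solution with $\eta=0$.} We have $\Lambda(\lambda_i+\D)=\D\,\Lambda_i(\lambda_i+\D)$ and
\[
\frac{\Lambda_k(\lambda_i+\D)}{\Lambda_i(\lambda_i)}=\frac{\prod_{l\ne k}(i-l+\theta\D)}{\prod_{l\ne i}(i-l)} .
\]
So for $\eta=0$ the function $\Phi_i$ is polynomial in $\theta$, and at $\theta=0$ it equals $Up_i'+K_ip_i$. This vanishes for
\[
p_i=\prod_j(t-t_j)^{m_{ij}},\qquad K_i=-U\sum_j\frac{m_{ij}}{t-t_j}.
\]
A vector in the kernel of the Jacobian at this point satisfies $(\dot p_i/p_i)'=-\dot K_i/U$. The left side has no residues, while the right side has only simple poles and vanishes at infinity. Hence $\dot K_i=0$. Then $\dot p_i$ is a constant multiple of $p_i$ of smaller degree, so it is zero. By the implicit function theorem, for small real $\theta\ne0$ there is a nearby real solution with invertible Jacobian.

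\emph{Step 2: (b) and (c) hold at this solution.} Invertibility of the Jacobian shows that the image in (b) contains $\bigoplus_i\calP_{n_i+d-1}e^{\lambda_it}$. The choices $\dot L=t^d\Lambda_i(\D)$ supply the $D$ remaining top coefficients. This proves (b).

Here $L$ has order $D$, so the Wronskian of $y$ has logarithmic derivative $\sum_i\lambda_i-\sum_iK_i/U$. It therefore vanishes only at the $t_j$. Its order at $t_j$ is an integer which tends to $m_j$ as $\theta\to0$. We fix $\theta$ small enough that the order equals $m_j\le\kappa$.

Let $o_1<\dots<o_D$ be the orders of vanishing, at some point, of the non-zero functions in the span of $y$. The Wronskian has order $\sum_k(o_k-k+1)$ there, so $o_D\le D-1+\kappa=R$. Thus $H_R(y)$ has rank $D$ at every point of $\CC$, and it maps $\CC[t]^{R+1}$ onto $\CC[t]^D$.

Consequently every element of $W$ is $Ey$ for some $E\in A$ of order at most $R$. Suppose that $m=\deg E>d$. The coefficient of $t^{m+n_i}$ in $e^{-\lambda_it}Ey_i$ is $(\sym E)(\lambda_i)$, and it must vanish. So $\sym E=\sigma\Lambda$ for some $\sigma\in\CC[\xi]$. Since $\sym L=\Lambda$, replacing $E$ by $E-t^{m-d}\sigma(\D)L$ lowers the degree. It does not change $Ey$, and the order stays at most $R$. Repeating this proves (c).

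\emph{Step 3.} Keep $\theta$ fixed. The implicit function theorem gives a nearby real solution for small real $\eta\ne0$. Properties (b) and (c) are open conditions, so they persist. Now $\lc L=\eta$, and $\sym L$ is $\Lambda$ if $d\ge1$ and $(1+\eta\xi)\Lambda$ if $d=0$. This gives (a).
\end{proof}

The next lemma produces a pair of orders $(D+1,R)$, and then moves it to orders $(M,N)$. Note that $D+1+R=M+N$.

\begin{lemma}\label{lem:transfer}
There are a real frame $y$ and a real pair $(f,g)\in\calX_D$ with $fy=gy=0$ such that:
\begin{enumerate}
\item[(a)] $\lc g$ is constant, $\deg f=d$, and each $\lambda_i$ is a simple root of $\sym f$;
\item[(b)] the GCRD of $f$ and $g$ has order exactly $D$;
\item[(c)] $H_D(y)$ has rank $D$ at every point of $\CC$, and the same is true for all frames near $y$;
\item[(d)] $(\dot f,\dot g,\dot p)\mapsto(\dot fy+f\dot y,\ \dot gy+g\dot y)$ maps $V_{M,d}\times V_{N,d}\times\prod_i\calP_{n_i-1}$ onto $W^2$.
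\end{enumerate}
\end{lemma}

\begin{proof}
Let $L_0$ and $y^0$ be given by Lemma~\ref{lem:seed}. The operators in $V_{R,d}$ which annihilate $y^0$ form a space of dimension
\[
(R+1)(d+1)-\dim W=\kappa(d+1)-n\ge\kappa .
\]
Since $\lc L_0$ is constant, $BL_0\cap A=AL_0$. Since $\deg L_0=d$, it follows that $BL_0\cap V_{R,d}$ consists of the $\sigma(\D)L_0$ with $\sigma\in\CC[\xi]$ of degree at most $\kappa-2$. This space has dimension $\kappa-1$. So there is a real $E_0\in V_{R,d}$, not in $BL_0$, with $E_0y^0=0$. After adding a multiple of $\D^{\kappa-2}L_0$, we may assume that $\ord E_0=R$. The GCRD of $L_0$ and $E_0$ then has order exactly $D$.

Let $k=N-D-1\ge0$. By writing the powers of $\D$ on the left, we can decompose each $E\in V_{R,d}$ uniquely as
\[
E=\D^kF+G,\qquad F\in V_{M,d},\quad G\in V_{k-1,d}.
\]
For $L\in L_0+V_{D-1,d}$ and a real $\eps$, define
\[
f=L+\eps F,\qquad g=\D^kL-\eps G .
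\]
Then $f\in V_{M,d}$, the operator $g\in V_{N,d}$ has order $N$ and constant leading coefficient, and
\begin{equation}\label{eq:euclid}
\D^kf-g=\eps E .
\end{equation}

Keep the $\lambda_i$ fixed, and consider the $W^2$-valued system
\begin{equation}\label{eq:system}
(L+\eps F)y=0,\qquad Ey=0
\end{equation}
in the unknowns $(L,E,p)$. At $\eps=0$ it has the solution $(L_0,E_0,y^0)$, where its differential is
\[
(\dot L,\dot E,\dot p)\mapsto(\dot Ly^0+L_0\dot y,\ \dot Ey^0+E_0\dot y).
\]
This is onto by Lemma~\ref{lem:seed}(b) and (c). So for small real $\eps\ne0$ there is a nearby real solution at which the differential is onto. By \eqref{eq:euclid}, it satisfies $fy=gy=0$.

We check the claims for small $\eps\ne0$. The operator $F$ has order $M$, and hence so does $f$. As $f$ is close to $L_0$, it has degree $d$, and the roots $\lambda_i$ of its symbol are simple. This is (a).

By \eqref{eq:euclid}, the pairs $(f,g)$ and $(f,E)$ have the same GCRD. Form $S(f,E)$ with the order bounds $M$ and $R$. Since $\ord E=R$, Fact~\ref{fact:syl} applies to it, even at $\eps=0$. Its corank is $D$ at $\eps=0$, and so at most $D$ nearby. This proves (b).

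The operator $L_0$ has order $D+1$ and no finite singular point, so $H_D(y^0)$ has rank $D$ everywhere. For any frame, the maximal minors of $H_D(y)$ have degree at most $n$. The minor on the first $D$ columns has degree exactly $n$, its top coefficient being a Vandermonde determinant. So having no common root is an open condition on these minors, which proves (c).

Finally, \eqref{eq:system} is the composite of three maps: the substitution $(L,E,p)\mapsto(f,g,p)$, the map $(f,g,p)\mapsto(fy,gy)$, and the automorphism $(a,b)\mapsto(a,(\D^ka-b)/\eps)$ of $W^2$. The composite has surjective differential, and hence so does the middle map. This is (d).
\end{proof}

\begin{proposition}\label{prop:zero}
Let $P=(f,g)$ be as in Lemma~\ref{lem:transfer}, with GCRD $h$. Then $Af+Ag=J(h)$ and $\dim T(P)\le\delta(0)-n$. Moreover, $P$ satisfies Theorem~\ref{thm:main}(ii) and (iii) with $s=0$.
\end{proposition}

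\begin{proof}
Let $Y$ be the set of triples consisting of a pair and a frame which it annihilates, where the $\lambda_i$ may now vary. By Lemma~\ref{lem:transfer}(d), near $(f,g,y)$ it is a manifold of dimension
\[
(M+N+2)(d+1)+D+n-2\dim W=\delta(0)-n .
\]
The projection $Y\to\calX_D$ is injective near this point. Indeed, a nearby pair has a GCRD of order $D$, so the frame spans its common solutions. The span determines the frame up to the order of its entries.

The GCRD of such a nearby pair, with frame $\tilde y$, is the operator
\[
z\mapsto e^{-\sum\tilde\lambda_it}\Wr(\tilde y_1,\dots,\tilde y_D,z).
\]
Up to sign, its coefficients are the maximal minors of $H_D(\tilde y)$. So it is primitive of degree $n$, and its leading coefficient has degree $n$. It divides $\prod_i(\D-\tilde\lambda_i)^{n_i+1}$ on the right, so its type is $(0,n)$. The roots of its leading coefficient stay bounded, while $\lc\tilde g$ is close to a non-zero constant. This gives \eqref{eq:lc}. By Lemma~\ref{lem:smooth}, it remains to prove the first two assertions.

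Since $\lc g$ is constant, $A/(Af+Ag)$ is finitely generated over $\CC[t]$. Its torsion submodule is then a finite-dimensional $A$-module. Such a module is zero, as one sees by taking the trace of $\D t-t\D=1$. The torsion submodule is $J(h)/(Af+Ag)$, so $Af+Ag=J(h)$.

By Lemma~\ref{lem:transfer}(c), the map $L\mapsto Ly$ identifies $A/J(h)$ with $\calN=\bigoplus_i\CC[t]e^{\lambda_it}$. Every $\D-\lambda$ is surjective on $\calN$, so $\Ext^1_A(\calN,\calN)=0$ by \eqref{eq:ext}. Applying this to \eqref{eq:hom}, for each $(\dot f,\dot g)\in T(P)$ we obtain polynomials $q_i$ with
\begin{equation}\label{eq:lin}
\dot fy_i+f(q_ie^{\lambda_it})=0,\qquad \dot gy_i+g(q_ie^{\lambda_it})=0 .
\end{equation}

Let $\alpha_i=(\sym f)'(\lambda_i)\ne0$. For a monic polynomial $q$ of degree $m$, we have
\[
e^{-\lambda_it}f(qe^{\lambda_it})=(\alpha_im+c_i)\,t^{m+d-1}+\text{lower terms},
\]
with $c_i$ independent of $q$. Taking $q=p_i$ gives $c_i=-\alpha_in_i$. Hence \eqref{eq:lin} forces $\deg q_i\le n_i+1$.

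Modulo a constant multiple of $p_i$, which does not affect \eqref{eq:lin}, we can therefore write $q_i=\dot\lambda_itp_i+\dot p_i$ with $\dot p_i\in\calP_{n_i-1}$. Then \eqref{eq:lin} says that $(\dot f,\dot g,\dot\lambda,\dot p)$ is tangent to $Y$. Thus $\dim T(P)\le\dim Y$.
\end{proof}

\subsection{Adding Non-Removable Singularities}

Now let $1\le s\le d$, $b=d-s$ and $0\le n\le\kappa b$. Apply Lemma~\ref{lem:transfer} and Proposition~\ref{prop:zero} with $(M,N,D,d)$ replaced by $(M-D+1,N-D+1,1,b)$. This replacement does not change $\kappa$. We obtain a real pair $(f_1,g_1)$ with a common solution $pe^{\lambda t}$, where $p$ is monic of degree $n$. The automorphism $\D\mapsto\D+\lambda$ lets us assume that $\lambda=0$.

By Lemma~\ref{lem:transfer}(c), $p$ is squarefree. The GCRD of $f_1$ and $g_1$ is $h_1=p\D-p'$. We know that $\deg f_1=b$ and that $\lc g_1$ is constant. With $J_1=J(h_1)$, we also have
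\[
J_1=Af_1+Ag_1,\qquad A/J_1\cong\CC[t],\qquad \dim T(f_1,g_1)\le1+(\kappa+2)(b+1)-n .
\]

Choose a real monic squarefree polynomial $w$ of degree $s$, co-prime to $p$. Choose a real $\mu\ne0$ which is not a root of $\sym f_1$. Put
\[
h_0=w\,(\D-\mu)^{D-1},\qquad f=f_1h_0,\qquad g=g_1h_0,\qquad P=(f,g).
\]
Then $P\in\calX_D$, with GCRD
\[
h=h_1h_0=(pw\,\D+pw'-p'w)(\D-\mu)^{D-1}.
\]
This operator has degree $s+n$ and leading coefficient $pw$. Minus the ratio of its second coefficient to its leading coefficient is
\begin{equation}\label{eq:res}
\frac{p'}{p}-\frac{w'}{w}+(D-1)\mu .
\end{equation}
This has a pole at every root of $pw$, so $h$ is indeed primitive.

\begin{lemma}\label{lem:upper}
$\dim T(P)\le\delta(s)-n$.
\end{lemma}

\begin{proof}
We first show that $J(h)=J_1h_0$, that is, $J(h)=Af+Ag$. Let $L_1h_0\in A$ with $L_1\in Bh_1$. Division by the monic operator $(\D-\mu)^{D-1}$ shows that $L_1w\in A$. Write
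\[
L_1w=L_2w+\sum_k\D^kr_k,\qquad L_2\in A,\quad r_k\in\calP_{s-1}.
\]
Applying both sides to $p/w$ gives $0=L_2(p)+\sum_k(r_kp/w)^{(k)}$. Suppose that some $r_k$ is non-zero, and take $k$ maximal. At a root of $w$ where $r_k$ does not vanish, the right side has a pole of order $k+1$, which is impossible. So $L_1=L_2\in J_1$, as required.

Let $\calN=A/Ah_0$. For $(\dot f,\dot g)\in T(P)$, compose \eqref{eq:hom} with the isomorphism $J_1\to J_1h_0$ and the projection $A/J(h)\to\calN$. This gives a homomorphism $J_1\to\calN$ which sends $f_1$ to $\dot f$ and $g_1$ to $\dot g$. By \eqref{eq:ext}, its class lies in
\[
\Ext^1_A(A/J_1,\calN)\cong A/(\D A+Ah_0).
\]
Identify $A/\D A$ with $\CC[t]$, so that $q\D\equiv-q'$. The image of $Ah_0$ is $(-\frac{d}{dt}-\mu)^{D-1}(w\,\CC[t])$. Since $\mu\ne0$, the operator $-\frac{d}{dt}-\mu$ is bijective on $\CC[t]$, so this image has codimension $s$. The class therefore vanishes on a subspace $T'\subseteq T(P)$ of codimension at most $s$.

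For $(\dot f,\dot g)\in T'$ there is a $\psi\in A$ with
\[
f_1\psi-\dot f\in Ah_0,\qquad g_1\psi-\dot g\in Ah_0 .
\]
We are free to change $\psi$ by an element of $Ah_0$, and we do so in two stages.
\begin{itemize}
\item Suppose that $\ord\psi\ge D$. Then $\ord g_1\psi>N$, so $w$ divides $\lc g_1\cdot\lc\psi$, and hence divides $\lc\psi$. We can thus lower the order of $\psi$.
\item Suppose that $\ord\psi\le D-1$ and $\deg\psi>s$. Then $\deg f_1\psi>d$, so $(\xi-\mu)^{D-1}$ divides $\sym f_1\cdot\sym\psi$. Hence $\sym\psi$ is a constant multiple of $\sym h_0$. Subtracting a multiple of $t^{\deg\psi-s}h_0$ lowers the degree of $\psi$ and keeps its order at most $D-1$.
\end{itemize}
So we may take $\psi$ in a fixed complement of $\CC h_0$ in $V_{D-1,s}$. This complement has dimension $D(s+1)-1$.

Since order and degree are additive, we now have
\[
\dot f=f_1\psi+\dot f_1h_0,\qquad \dot g=g_1\psi+\dot g_1h_0,
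\]
with $\dot f_1\in V_{M-D+1,b}$ and $\dot g_1\in V_{N-D+1,b}$. The pairs $(f,g)$ and $(f_1,g_1)$ have the same $(\sigma_0,\tau_0)$. Hence $(\sigma_0\dot f_1+\tau_0\dot g_1)h_0=\sigma_0\dot f+\tau_0\dot g\in Bh_1h_0$, which means that $(\dot f_1,\dot g_1)\in T(f_1,g_1)$. Altogether,
\[
\dim T(P)\le s+\bigl(D(s+1)-1\bigr)+\bigl(1+(\kappa+2)(b+1)-n\bigr)=\delta(s)-n .\qedhere
\]
\end{proof}

\begin{proposition}\label{prop:general}
The pair $P$ satisfies Theorem~\ref{thm:main}(ii) for the type $(s,n)$.
\end{proposition}

\begin{proof}
We construct a family through $P$ to which Lemma~\ref{lem:smooth} applies. Its unknowns are numbers $z_j,c_j$ for $1\le j\le n$, an operator $\tilde h\in V_{D,s+n}$ whose coefficient of $t^{s+n}\D^D$ is $1$, and the coefficients of $u_0,\beta_j,v_0,\gamma_j$ in
\begin{align*}
u&=u_0+\sum_j\beta_j(\D)\,\frac1{t-z_j}\,(\D+c_j),& u_0&\in V_{M-D,b},& \deg\beta_j&<M-D,\\
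v&=v_0+\sum_j\gamma_j(\D)\,\frac1{t-z_j}\,(\D+c_j),& v_0&\in V_{N-D,b},& \deg\gamma_j&<N-D .
\end{align*}
The number of unknowns is
\[
2n+\bigl((D+1)(s+n+1)-1\bigr)+(\kappa+2)(b+1)+\kappa n=\delta(s)+n(D+\kappa+3).
\]
Let $Y$ be the set defined by the conditions
\begin{equation}\label{eq:Y}
(\D+c_j)\tilde h\in(t-z_j)A\quad(1\le j\le n),\qquad \deg u\le b-n,\qquad \deg v\le b-n .
\end{equation}
The first group amounts to $n(D+2)$ polynomial equations. Since $\deg u,\deg v\le b$ automatically, the degree conditions ask for $n$ terms to vanish in the expansion at infinity of each of $\kappa+2$ coefficients. So there are $n(D+\kappa+4)$ equations in all, and $Y$ has dimension at least $\delta(s)-n$ at each of its points.

On $Y$, the operators $u\tilde h$ and $v\tilde h$ lie in $A$ and have degree at most $d$. Thus $\phi=(u\tilde h,v\tilde h)$ is a holomorphic map $Y\to V_{M,d}\times V_{N,d}$.

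\emph{The base point.} Take $\tilde h=h$, let the $z_j$ be the roots of $p$, and put $c_j=-p''(z_j)/p'(z_j)$. Then
\[
(\D+c_j)h_1=p\D^2+c_jp\D-p''-c_jp'
\]
lies in $(t-z_j)A$, and hence so does $(\D+c_j)h$. The operator $k_j=(t-z_j)^{-1}(\D+c_j)h_1\in J_1$ has order $2$ and leading coefficient $p/(t-z_j)$.

Every polynomial is a multiple of $p$ plus a linear combination of the $p/(t-z_j)$. So the leading term of an element of $J_1$ of order $r\ge2$ can be cancelled by a polynomial multiple of $\D^{r-1}h_1$ and constant multiples of the $\D^{r-2}k_j$. An element of $J_1$ of order at most $1$ is a polynomial multiple of $h_1$. It follows that $f_1=uh_1$, where $u$ has the form above with $u_0\in A$ of order at most $M-D$. Here $\deg u=\deg f_1-n\le b-n$, which also gives $\deg u_0\le b$. The same argument applies to $g_1$. We have found a point $x\in Y$ with $\phi(x)=P$, and $\phi$ maps a neighbourhood of $x$ into $\calX_D$.

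\emph{Injectivity.} Near $x$, the operator $\tilde h$ is primitive, and $\lc\tilde h$ has $s+n$ simple roots. By \eqref{eq:Y}, the $z_j$ are $n$ of these roots. The image pair has a GCRD of order $D$, so it determines $\tilde h$, and with it $u$, $v$ and the $z_j$. It determines $c_j$ because $\tilde h\notin(t-z_j)A$. Finally, if $\beta\ne0$ then the leading coefficient of $\beta(\D)(t-z_j)^{-1}(\D+c_j)$ has a pole at $z_j$. So $u$ determines the $\beta_j$ and $u_0$, and likewise for $v$.

By Lemmas~\ref{lem:smooth} and~\ref{lem:upper}, $\calX_D$ is smooth of dimension $\delta(s)-n$ at $P$. Moreover, every pair in $\calX_D$ near $P$ is the image of a point near $x$.

\emph{The type.} The operator $(t-z_j)^{-1}(\D+c_j)\tilde h$ lies in $J(\tilde h)$, and its leading coefficient is non-zero at $z_j$. So $z_j$ is not a root of $w_{\tilde h}$. At each of the other $s$ roots of $\lc\tilde h$, the logarithmic derivative of the Wronskian of the solutions of $\tilde h$ has residue close to $-1$, by \eqref{eq:res}. So some solution is not holomorphic there, and the leading coefficient of every non-zero element of $J(\tilde h)$ vanishes there. Hence $\deg w_{\tilde h}=s$, and $\tilde h$ has type $(s,n)$.

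The polynomial $\lc(v\tilde h)$ is divisible by $w_{\tilde h}$. It is close to a non-zero constant multiple of $w$, so it does not vanish at any $z_j$. This proves \eqref{eq:lc}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(ii)--(iv)]
Parts (ii) and (iii) are Propositions~\ref{prop:zero} and~\ref{prop:general}.

Among the pairs with a GCRD of order $D$, those with given values of the two degrees in \eqref{eq:lc} form a constructible set. So do those which annihilate a frame with given degrees $n_1\ge\dots\ge n_D$. Each of the points $P$ thus has a neighbourhood in $\calX_D$ which lies in a constructible set, and these sets are disjoint for different types or different partitions. Each such set contains a dense Zariski open subset of the unique component through $P$. The components are therefore distinct.

There are $\sum_{s=1}^d(1+\kappa(d-s))=d+\kappa\binom d2$ types with $s\ge1$, and the count follows.
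\end{proof}

\section{Consequences for Approximate GCRD}\label{sec:approx}

We now restrict to real pairs, with the Euclidean norm on coefficients used by \citet{GHK17}. We say that a pair has \emph{polynomial co-factors} if it equals $(uk,vk)$ for some $u,v,k\in A$ with $\ord k\ge D$.

\begin{theorem}\label{thm:approx}
Let $P$ be a pair as in Theorem~\ref{thm:main}(ii) or (iii), of type $(s,n)$. Then $P$ has a neighbourhood $\calU$ among the real pairs in $V_{M,d}\times V_{N,d}$ with the following properties.
\begin{enumerate}
\item[(i)] Every input in $\calU$ has a unique nearest real pair in $\calX_D$. This pair depends analytically on the input and lies on the component through $P$. Its GCRD has order $D$ and degree $s+n$.
\item[(ii)] If $n\ge1$, then for every $C>0$ there is a non-empty open set of co-prime inputs in $\calU$ whose distance to the pairs with polynomial co-factors exceeds $C$ times their distance to the real pairs in $\calX_D$.
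\end{enumerate}
\end{theorem}

\begin{proof}
The point $P$ is a real smooth point of a variety defined over $\RR$. So the real points of $\calX_D$ near $P$ form a real analytic manifold. For an input within distance $\rho$ of $P$, any pair at least as close to the input as $P$ is lies within $2\rho$ of $P$. For small $\rho$, part (i) therefore follows from the tubular neighbourhood theorem and Theorem~\ref{thm:main}(ii).

Suppose that a pair $(uk,vk)$ with polynomial co-factors is near $P$. It lies in $\calX_D$, so its GCRD $h$ has order $D$. Since $h$ is primitive, $k$ is a polynomial multiple of $h$. Then $\lc h$ divides $\lc(vk)$, and \eqref{eq:lc} gives $n=0$. So for $n\ge1$ the pairs with polynomial co-factors avoid a ball around $P$. The distance from an input to the real pairs in $\calX_D$, on the other hand, tends to zero as the input tends to $P$. The co-prime pairs form a Zariski open set containing $(\D^M,\D^N+1)$, so they are open and dense. This proves (ii).
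\end{proof}

The same open sets contain inputs in which every coefficient has degree exactly $d$. For those, the degree constraints of \citet{GHK17} are exactly ours. Taking $D=1$ and $(s,n)=(0,\kappa d)$, we obtain an open set of inputs whose nearest pair with a non-trivial GCRD has a GCRD of degree $(M+N-2)d$. Thus a method which restricts the GCRD to degree at most $d$, as is harmless for commutative polynomials, misses the optimum on an open set whenever $d\ge1$.

\subsection{Examples}

\begin{example}[The smallest case]
Let $M=N=2$ and $D=d=1$, so that the space of pairs has dimension $12$. The types $(0,0)$, $(0,1)$, $(0,2)$ and $(1,0)$ give components of dimensions $9$, $8$, $7$ and $7$. Only the first and the last have commutative counterparts. The second, whose general member has no polynomial co-factors, has larger dimension than the last.
\end{example}

\begin{example}[An explicit extremal pair]
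Let $N\ge2$ and
\[
f=\D^2-t\D+N,\qquad g=t\D^N-\D^{N-1}.
\]
Both annihilate the monic Hermite polynomial $p=t^N-\binom N2t^{N-2}+\cdots$. If $g=uf$, then $u\in A$ because $f$ is monic. Also $\deg u=0$ and $\ord u=N-2$, so $\sym g=\sym u\cdot\sym f$ would have degree $N-1$. But $\sym g=\xi^N$. Hence the GCRD has order $1$, and since $p$ is squarefree it is $p\D-p'$. Its degree is $N=\kappa d$, although both inputs have degree $1$.
\end{example}

\section{Conclusion}

For $1\le D<\min\{M,N\}$ we have determined all types of GCRDs of order $D$, and shown that each type is carried by an irreducible component of $\calX_D$ of dimension $\delta(s)-n$. The subresultant degree bounds are therefore sharp, and they are attained by the nearest pair on open sets of real inputs. A search which visits the components one at a time may have exponentially many to visit, and each of those constructed here is optimal for some open set of inputs.

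We have not shown that our list of components is complete. It remains open whether a type, or a partition when $s=0$, can be carried by several components, and whether some component has dimension greater than $\delta(s)-n$.

For computation, the equations \eqref{eq:Y} suggest treating the apparent singularities as unknowns of the Newton iteration, so that the denominators of the co-factors move with the iterate. It would also be interesting to know whether the same picture holds for recurrence operators and other Ore polynomials.

\end{document}
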